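\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{myprop}{Proposition}

\title{A Short Convergence Proof for the Non-linear Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimators driven by a sum of signed powers of the output error have non-linear, time-varying and possibly non-Lipschitz dynamics. Rueda-Escobedo and Moreno proved their global uniform asymptotic stability for bounded, persistently exciting regressors, provided that the exponents differ by at most one. We give a proof of a few lines, based on the triangle inequality and on the fact that $ab\geq a+b-1$ when $a$ and $b$ lie on the same side of $1$. It invokes no stability theorem and allows arbitrary positive exponents. It also gives an explicit decrease of the error in each excitation period, which an example shows to be of the right order.
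\end{abstract}

\section{Introduction}
Suppose that an unknown vector $\theta_0\in\mathbb{R}^n$ is observed through the signal $y(t)=u^\top(t)\theta_0$, where the regressor $u(t)$ is known. An estimate $\hat\theta(t)$ has parameter error $x=\hat\theta-\theta_0$, but only the output error $e=u^\top x$ is available to correct it. For a bounded regressor, the linear gradient law $\dot x=-eu$ converges uniformly and exponentially exactly when $u$ is persistently exciting (PE) \cite{And77,MN77}.

Rueda-Escobedo and Moreno \cite{RM15} replaced the factor $e$ by a signed power of $e$, or by a sum of such powers. For $n=1$ the resulting system can be treated by separation of variables. Their main result, Theorems 4 and 5 of \cite{RM15}, is global uniform asymptotic stability (GUAS) in every dimension, with a restriction on the exponents in the case of a sum.

Their proof follows the linear one of Narendra and Annaswamy \cite[Theorem 2.16]{NA89}, reproduced in \cite[Section 3.1]{JALG15}. The trajectory is compared, over one excitation period, with its value at the start of that period. In \cite{RM15} this comparison is raised to a different power for each exponent. That leads to two uses of Jensen's inequality, a H\"older inequality for every pair of exponents, and the inversion of one auxiliary function per exponent. A stability criterion from \cite{NA87} concludes the argument.

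A second route is to supplement the quadratic Lyapunov function with a term built from the regressor; see \cite{RM21} for two classical adaptive systems. At least for continuous regressors, GUAS of the systems studied here can be deduced, without the restriction on the exponents, from a general result of Lor\'ia, Panteley, Popovi\'c and Teel \cite[Theorem 2]{LPPT03}, taking $u^\top(t)x$ as the exciting function. The proof of that result differentiates a non-smooth auxiliary function and applies a generalized Matrosov theorem, and its statement gives no convergence time.

The contribution of this note is therefore the proof and its explicit estimate. We keep the comparison of Narendra and Annaswamy, but do not raise it to any power. It says that, while $x$ is large, either the output error or the correction term is large on average. These two quantities increase together, so a single pointwise inequality shows that their product is large on average. That product is exactly the rate at which $\frac12\|x\|^2$ decreases. The exponents never enter, and one argument proves both theorems.

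\section{Motivation and Problem Statement}
Fix positive exponents $p_1,\dots,p_h$, with minimum $p_m$ and maximum $p_M$. Steepest descent for the cost $\sum_i|e|^{p_i+1}/(p_i+1)$ gives the estimator $\dot{\hat\theta}=-\phi(u^\top\hat\theta-y)u$, where
\begin{equation}\label{powers}
\phi(e)=\sum_{i=1}^h|e|^{p_i}\operatorname{sign}(e).
\end{equation}
In the terminology of \cite{RM15}, this is the \emph{single} algorithm if $h=1$ and the \emph{composite} algorithm otherwise. The parameter error obeys
\begin{equation}\label{sys}
\dot x(t)=-\phi(e(t))\,u(t),\qquad e(t)=u^\top(t)x(t).
\end{equation}
Throughout, $u:[0,\infty)\to\mathbb{R}^n$ is piecewise continuous and $\|\cdot\|$ is the Euclidean norm.

The function $\phi$ is continuous, odd and strictly increasing. For any such function, \eqref{sys} has local absolutely continuous solutions, and $V=\frac12\|x\|^2$ satisfies
\begin{equation}\label{dV}
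\dot V=-|e|\,\phi(|e|)\leq0
\end{equation}
almost everywhere along them. Hence $\|x(t)\|$ is non-increasing and solutions extend to all future times. All estimates below hold for every solution, so uniqueness is not needed.

We use the same excitation condition as \cite{RM15,NA87}.

\begin{mydef}\label{PE}
The regressor is PE, with constants $T>0$ and $\epsilon>0$, if for all $t\geq0$ and $w\in\mathbb{R}^n$
\[
\frac1T\int_t^{t+T}|u^\top(s)w|\,ds\geq\epsilon\|w\|.
\]
\hfill$\triangle$
\end{mydef}

\begin{mydef}\label{GUAS}
The origin is GUAS if the following hold for all initial times $t_0\geq0$ and all solutions.
\begin{itemize}
\item[(a)] $\|x(t)\|\leq\gamma(\|x(t_0)\|)$ for $t\geq t_0$, where $\gamma$ is a fixed function of class $\mathcal K_\infty$.
\item[(b)] For all $R,r>0$ there is a time $\tau(R,r)$ such that $\|x(t_0)\|\leq R$ implies $\|x(t)\|<r$ for $t\geq t_0+\tau(R,r)$.
\hfill$\triangle$
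\end{itemize}
\end{mydef}

By \eqref{dV}, property (a) holds with $\gamma(s)=s$. The problem is to prove (b).

\section{Main Result}
The main result is Theorem \ref{Tvec}, which holds in every dimension. For completeness we first record the finer conclusions available for $n=1$. The two theorems are independent of each other, and both are proved in the Appendices.

\subsection{Scalar Case}
Here $u$ may be unbounded. The exponent $0$ is also admitted, with solutions in the sense of Filippov, for which \eqref{dV} remains valid. For $p\neq1$ and $r>0$ put
\[
\tau_p(r)=T\left\lceil\frac{r^{1-p}}{|1-p|\,T\epsilon^{p+1}}\right\rceil .
\]

\begin{mytheo}\label{Tsca}
Let $n=1$, let $u$ be PE, and let $\phi$ be given by \eqref{powers} with all $p_i\geq0$. For every $r>0$ and every solution of \eqref{sys}:
\begin{itemize}
\item[(i)] If $p<1$ is one of the exponents and $|x(t_0)|\leq r$, then $x(t)=0$ for $t\geq t_0+\tau_p(r)$.
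\item[(ii)] If $q>1$ is one of the exponents, then $|x(t)|<r$ for $t\geq t_0+\tau_q(r)$, whatever $x(t_0)$ is.
\item[(iii)] If both exponents are present, then $x(t)=0$ for $t\geq t_0+\tau_q(r)+\tau_p(r)$, whatever $x(t_0)$ is.
\hfill$\triangle$
\end{itemize}
\end{mytheo}

Parts (i) and (ii) give Theorems 1 and 2 of \cite{RM15} with the same constants, and we prove them by the same method. Part (iii) is the fixed-time convergence of their Theorem 3. The bound printed there is $\tau_q(\sqrt2)+\tau_p(1)$. It mixes two radii and can be too small, as Section \ref{ExS} shows.

\subsection{Vector Case}
For $n>1$ the output error may vanish while neither $u$ nor $x$ does, so the decrease of $V$ has to be measured over a whole excitation period.

\begin{mytheo}\label{Tvec}
Let $u$ be PE with $\|u(t)\|\leq u_M$ for all $t$, and let $\phi:\mathbb{R}\to\mathbb{R}$ be continuous, odd and strictly increasing. Then the origin of \eqref{sys} is GUAS.

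More precisely, given $r>0$, take $\delta>0$ so small that
\begin{equation}\label{delta}
\delta\leq\frac{\epsilon r}{2},\qquad Tu_M^2\,\phi(\delta)\leq\frac{\epsilon r}{2}.
\end{equation}
Then, whenever $\|x(t)\|\geq r$,
\begin{equation}\label{drop}
V(t)-V(t+T)\geq T\delta\phi(\delta),
\end{equation}
and Definition \ref{GUAS}(b) holds with
\begin{equation}\label{time}
\tau(R,r)=T\left\lceil\frac{R^2}{2T\delta\phi(\delta)}\right\rceil .
\end{equation}
\hfill$\triangle$
\end{mytheo}

With $\phi$ as in \eqref{powers}, the case $h=1$ is Theorem 4 of \cite{RM15}. For general $h$ we obtain their Theorem 5 without the hypothesis $p_M\leq p_m+1$, which its authors expected to be unnecessary.

\section{Examples}
The following examples concern the accuracy of the bounds. They are not used in the proofs.

\subsection{Scalar case}\label{ExS}
Take the exponents $p=0$ and $q=5$, and the regressor $u\equiv1/\sqrt2$. It is PE with $\epsilon=1/\sqrt2$ and $T=0.01$, so
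\[
\tau_5(\sqrt2)+\tau_0(1)\leq\tfrac12+\sqrt2+2T<2 .
\]
While $e>0$ we have $\dot e=-\frac12(1+e^5)$. As $x(t_0)\to+\infty$, the time needed to reach zero therefore tends to
\[
2\int_0^\infty\frac{dz}{1+z^5}=\frac{2\pi/5}{\sin(\pi/5)}>2 .
\]
This is why Theorem \ref{Tsca}(iii) uses the same radius in both terms.

\subsection{Vector case}
Let $\phi$ be as in \eqref{powers}, with positive exponents. The standard rotating regressor $u(t)=(\cos t,\sin t)^\top$ has $u_M=1$ and is PE with $T=\pi$ and $\epsilon=2/\pi$. Start from $x(0)=(0,r)^\top$, $r>0$. Then $e(0)=0$ and
\[
\dot e=\dot u^\top x-\phi(e),\qquad |\dot u^\top x|\leq r .
\]
Thus $|e|$ decreases whenever $\phi(|e|)>r$, so it never exceeds $\phi^{-1}(r)$. Since also $|e|\leq\|x\|\leq r$, for all $t\geq0$
\begin{equation}\label{slow}
-\dot V\leq d\,\phi(d),\qquad d:=\min\{r,\phi^{-1}(r)\}.
\end{equation}
Put $c=\min\{\pi^{-1},\pi^{-2/p_m}\}$. Because
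\[
c^{p_M}\phi(d)\leq\phi(cd)\leq c^{p_m}\phi(d),
\]
the choice $\delta=cd$ satisfies \eqref{delta}. Now \eqref{drop} and \eqref{slow} give
\[
T\delta\phi(\delta)\leq V(0)-V(T)\leq c^{-1-p_M}\,T\delta\phi(\delta).
\]
So, for every $r>0$, the estimate \eqref{drop} is attained up to a factor that depends only on the exponents.

The same regressor illustrates the failure of the exponent $0$ in the vector case, already noted in \cite{RM15}. If this exponent is present and $0<r\leq1$, then $x(t)=r\dot u(t)$ is a Filippov solution of constant norm, since $e=0$ and $\dot x=-ru\in-[-1,1]\,u$.

\section{Conclusions}
The single and composite algorithms converge for the same reason: the size of the correction term increases with the size of the output error. Using this fact directly removes the power inequalities, the condition on the exponents and the appeal to a general stability theorem. The argument applies unchanged to any continuous, odd and strictly increasing correction term.

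\appendices
\section{Persistent Excitation}
Write $\langle f\rangle=\frac1T\int_t^{t+T}f(s)\,ds$ for the mean over the period that starts at $t$. The next inequality is the comparison of \cite{NA89}, with $\phi(e)$ in place of the linear correction.

\begin{myprop}\label{window}
Under the hypotheses of Theorem \ref{Tvec},
\[
\epsilon\|x(t)\|\leq\langle|e|\rangle+Tu_M^2\langle\phi(|e|)\rangle .
\]
\end{myprop}

\emph{Proof:} For $s\in[t,t+T]$, integrating \eqref{sys} gives $\|x(s)-x(t)\|\leq Tu_M\langle\phi(|e|)\rangle$. Hence
\[
|u^\top(s)x(t)|\leq|e(s)|+Tu_M^2\langle\phi(|e|)\rangle .
\]
Take the mean over $s$ and use Definition \ref{PE} with $w=x(t)$.\hfill$\blacksquare$

\section{Proof of Theorems \ref{Tsca} and \ref{Tvec}}

\subsection{Proof of Theorem \ref{Tsca}}
Let $k\geq1$ be an integer with $x(t_0+kT)\neq0$. Since $|x|$ is non-increasing, $x$ does not vanish on $[t_0,t_0+kT]$, and there $\frac{d}{dt}|x|\leq-|u|^{p_i+1}|x|^{p_i}$ for each $i$. Jensen's inequality gives $\langle|u|^{p_i+1}\rangle\geq\epsilon^{p_i+1}$ on each period. Separating variables,
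\[
kT\epsilon^{p_i+1}\leq\int_{|x(t_0+kT)|}^{|x(t_0)|}z^{-p_i}\,dz .
\]
If $p_i=p<1$ and $|x(t_0)|\leq r$, the integral is less than $r^{1-p}/(1-p)$. Thus $kT<\tau_p(r)$, which proves (i). If $p_i=q>1$ and $|x(t_0+kT)|\geq r$, it is less than $r^{1-q}/(q-1)$. Thus $kT<\tau_q(r)$, which proves (ii). For (iii), apply (ii) and then (i).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Tvec}}
A number $\delta>0$ satisfying \eqref{delta} exists because $\phi$ is continuous and $\phi(0)=0$. Along a solution, put
\[
a=\frac{|e|}{\delta},\qquad b=\frac{\phi(|e|)}{\phi(\delta)} .
\]
Since $\phi$ is increasing, $(a-1)(b-1)\geq0$ at every instant. This is the two-term rearrangement inequality $ab\geq a+b-1$.

If $\|x(t)\|\geq r$, Proposition \ref{window} and \eqref{delta} give $\epsilon r\leq\frac{\epsilon r}{2}\langle a+b\rangle$. Hence $\langle ab\rangle\geq\langle a+b\rangle-1\geq1$, and by \eqref{dV}
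\[
V(t)-V(t+T)=T\delta\phi(\delta)\langle ab\rangle\geq T\delta\phi(\delta).
\]
This is \eqref{drop}.

Finally, let $\|x(t_0)\|\leq R$ and let $NT$ be the time \eqref{time}. Recall that $\|x\|$ is non-increasing. If $\|x(t_0+NT)\|\geq r$, then \eqref{drop} applies to each of the first $N$ periods, so
\[
0<V(t_0+NT)\leq\tfrac12R^2-NT\delta\phi(\delta)\leq0,
\]
which is impossible. Therefore $\|x(t)\|<r$ for all $t\geq t_0+NT$, and the origin is GUAS.\hfill$\blacksquare$

\end{document}
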